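\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{define}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\G}{\mathbf{G}}

\title{A Short Proof of the Almost Necessity Theorem for Open-Loop Control of Positive Monotone Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider positive monotone discrete-time systems with a bounded state space and a maximal disturbance. The specifications are bounded-global signal temporal logic (STL) formulas whose predicates favor small states. A theorem of Sadraddini and Belta states that if some feedback policy meets the specification under a disturbance that raises every state component by an extra $\epsilon$ per step, then an eventually periodic open-loop policy meets it for the original system. Its length, beyond an offset fixed by the formula, is $O(\epsilon^{-n(h+1)})$, where $n$ is the state dimension and $h$ is the horizon of the persistent requirement. We give a short, self-contained proof: round one perturbed run down to a grid, and stop when a window of states repeats. A separate argument improves the bound to $O(\epsilon^{-(n-1)})$ for a fixed specification and state space. This exponent is optimal among bounds that are uniform over the systems considered.
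\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{emporal} logic specifications often constrain a system for all time, while a solver can only search over finite objects. A synthesis method therefore needs two guarantees. A finite solution should yield a controller that is correct forever, and the absence of a finite solution should say something about all controllers.

Sadraddini and Belta \cite{SB19} gave such guarantees for positive monotone systems and signal temporal logic (STL) \cite{MN04}, with traffic networks as the motivating application. Their controllers, called $\phi$-sequences, apply a finite list of inputs and then repeat a fixed block, without measuring the state. Their main result is that $\phi$-sequences are sufficient \cite[Theorem 3]{SB19} and almost necessary \cite[Theorem 4]{SB19}. The latter means that if any policy tolerates an extra disturbance of size $\epsilon$, then the original system admits a correct $\phi$-sequence whose length is bounded in terms of $\epsilon$.

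In this paper, we give a simpler proof in the same setting: a bounded state space, a maximal disturbance, and a negation-free bounded-global formula over linear predicates with non-negative coefficients. The idea is to round the perturbed run \emph{down} to multiples of $\epsilon$. Rounding down preserves the specification. It also loses less than the perturbation added, so the rounded signal still bounds the original dynamics from above at each step. This signal takes finitely many values, hence one of its windows repeats exactly, and the repetition closes the loop.

Our main contribution is this proof, which recovers the bound of \cite{SB19} with a constant that is no larger. We also show that the certificate of correctness has to be an upper bound on the dynamics, since an exact trajectory that closes the loop need not exist. Finally, we lower the exponent in the bound from $n(h+1)$ to $n-1$ and show that no bound uniform over systems has a smaller exponent. The main proof uses neither addition.

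Sec.~\ref{sec:prelim} fixes the notation and Sec.~\ref{sec:problem} states the problem. Sec.~\ref{sec:infinite} contains the proof. The improved bound is in Sec.~\ref{sec:length}.

\subsection*{Related Work}

The only earlier proof of the full theorem that we know is the one in \cite{SB19}, which extends a sketch for safety constraints in \cite{SB16}. We take from these papers the use of a single worst-case run and of the pigeonhole principle. In \cite{SB19}, that principle is applied to the unrounded run, so the two windows agree only up to $\epsilon$. To remove the error, the original system is restarted at the first window and shown by induction to stay $\epsilon$ below the perturbed run. An invariant set is built from the restarted trajectory, and a further trajectory connects the initial state to that set. Rounding first replaces both auxiliary trajectories and this induction by the single line \eqref{eq:round}. It also covers overlapping windows, whereas the induction in \cite{SB19} applies to all of the second window only if the two are disjoint. Our sufficiency proof is the comparison argument of \cite{SB19}, condensed and written for an inequality.

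Evaluating monotone dynamics at the corners of grid cells is standard in symbolic control \cite{CA15,KAS17}. Liu \cite{Liu18} used a disturbance margin to absorb the discretization error, and obtained approximately complete abstractions of locally Lipschitz systems with compact state and input sets. Saoud \emph{et al.} \cite{SMMGA26} construct upper and lower abstractions for systems that are also monotone in the input. Our rounding step applies these ideas to one run. It needs no abstraction relation, no continuity, and no structure on the input set.

Other trajectory-based safety certificates for monotone systems appear in \cite{SA23,GZJ26}. Finite witnesses made of a prefix and a loop are familiar from bounded model checking \cite{BCCZ99}. Sec.~\ref{sec:length} adapts the classical link between antichains and periodic orbits of monotone maps; see \cite{Son06}.

\section{Preliminaries}
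\label{sec:prelim}

\subsection{Notation}
We write $\preceq$ for the componentwise order on vectors and on sequences of vectors of equal length, and $1_n$ for the all-ones vector. The floor $\lfloor\cdot\rfloor$ acts componentwise. For a non-negative vector or sequence $x$, let $L(x):=\{x' \mid 0\preceq x'\preceq x\}$. A \emph{lower-set} is a set that contains $L(x)$ whenever it contains $x$. Given a signal $\bx=x_0x_1\cdots$, we call $\bx[s:t]:=x_s\cdots x_t$ a \emph{window}. The superscript $\omega$ denotes infinite repetition.

\subsection{Signal Temporal Logic (STL)}
Predicates have the form $c^Tx\le b$, with $c\in\mathbb{R}^n_+$ and $b\in\mathbb{R}_+$. Formulas are built from predicates and logical truth using $\wedge$, $\vee$, $\mathbf{F}_I$, $\G_I$ and $\mathbf{U}_I$, where $I$ is an interval of non-negative integers. There is no negation. At time $t$, the formula $\mathbf{F}_I\varphi$ (respectively, $\G_I\varphi$) holds if $\varphi$ holds at some (respectively, every) time in $t+I$. The formula $\varphi_1\mathbf{U}_I\varphi_2$ holds if $\varphi_2$ holds at some $t'\in t+I$ and $\varphi_1$ holds throughout $[t,t']$. We write $\bx\models\varphi$ if $\varphi$ holds at the first time of the signal or window $\bx$.

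A formula is \emph{bounded} if all its intervals are finite. Its \emph{horizon} $h^\varphi$ is zero for predicates and truth. For a compound formula, it is the largest horizon of the arguments, plus $\max I$ in the case of a temporal operator.

The following standard fact (cf.\ \cite{SB19,KAS16}) is all we need about STL.

\begin{lemma}
\label{lem:lower}
Whether a bounded formula $\varphi$ holds at time $t$ is determined by the truth values of its predicates at times $t,\dots,t+h^\varphi$. If $\varphi$ holds, it continues to hold when the states at these times are decreased.
\end{lemma}
\begin{IEEEproof}
Expanding the temporal operators expresses $\varphi$ through conjunctions and disjunctions of predicates at these times. Since $c\succeq0$, decreasing a state keeps every true predicate true.
\end{IEEEproof}

\section{Problem Statement and Approach}
\label{sec:problem}

Consider the system
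\begin{equation}
\label{eq:system}
x_{t+1}=f(x_t,u_t,w_t),\qquad u_t\in\mathcal{U},\ w_t\in\mathcal{W},
\end{equation}
where the state space $\mathcal{X}\subset\mathbb{R}^n_+$ is a bounded lower-set, $\mathcal{U}$ and $\mathcal{W}$ are arbitrary sets, and $f$ takes values in $\mathbb{R}^n_+$. The following assumption is in force throughout.

\begin{assumption}
\label{as:monotone}
The system is monotone: $x'\preceq x$ implies $f(x',u,w)\preceq f(x,u,w)$. It has a maximal disturbance $w^*\in\mathcal{W}$: for all $x,u$ and $w\in\mathcal{W}$,
\[
f(x,u,w)\preceq f^*(x,u):=f(x,u,w^*).
\]
\end{assumption}

The specification is a \emph{bounded-global} formula
\begin{equation}
\label{eq:spec}
\phi=\varphi_b\wedge\G_{[\Delta,\infty)}\varphi_g,
\end{equation}
where $\varphi_b,\varphi_g$ are bounded and $\Delta\ge h^{\varphi_b}$ is a positive integer. A run that satisfies $\phi$ is required to remain in $\mathcal{X}$, which is automatic if $f$ maps into $\mathcal{X}$. A \emph{policy} selects $u_t$ as a function of $x_0,\dots,x_t$.

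\begin{problem}
Find a set of initial states and a policy such that every resulting run of \eqref{eq:system} satisfies $\phi$.
\end{problem}

We write $h:=h^{\varphi_g}$. Let $\mathcal{L}\subseteq\mathcal{X}^{h+1}$ be the set of windows that satisfy $\varphi_g$, and let $a<\infty$ be the supremum of all their coordinates. A set $\Omega\subseteq\mathcal{L}$ is \emph{robust control invariant} (RCI) if each $x_0\cdots x_h\in\Omega$ admits an input $u$ for which the next window $x_1\cdots x_h\,f(x_h,u,w)$ is in $\Omega$ for all $w\in\mathcal{W}$.

Our approach is to certify a policy by a finite signal that bounds the dynamics from above. This signal need not be a run.

\begin{remark}
That $\mathcal{X}$ is a lower-set is implicit in \cite{SB19}, where all of $L(x_0)$ serves as initial states. It is no restriction for systems that map $\mathcal{X}$ into itself. Extend $f$ to $\bigcup_{x\in\mathcal{X}}L(x)$ by the componentwise infimum of $f(x',u,w)$ over $x'\in\mathcal{X}$ with $x'\succeq x$. This preserves the runs from $\mathcal{X}$, Assumption~\ref{as:monotone}, and \eqref{eq:margin} below. The value of $a$ can be kept, as it is only used to bound a run.
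\end{remark}

\section{Infinite Horizon Semantics}
\label{sec:infinite}

\subsection{Sufficiency of $\phi$-sequences}

\begin{define}
\label{def:cert}
Let $0\le T_0<T$ be integers, and put $i:=\Delta+T_0$ and $j:=\Delta+T$. A \emph{certificate of length $T$} consists of points $z_0,\dots,z_{j+h}\in\mathcal{X}$ and inputs $u_0,\dots,u_{j+h-1}$ such that:
\begin{enumerate}
\item[C1)] $f^*(z_k,u_k)\preceq z_{k+1}$ for $0\le k<j+h$;
\item[C2)] $\bz[0:j+h]\models\varphi_b\wedge\G_{[\Delta,j]}\varphi_g$;
\item[C3)] $Z_j\preceq Z_i$, where $Z_k:=\bz[k:k+h]$.
\end{enumerate}
Its \emph{$\phi$-sequence} is the open-loop policy
\begin{equation}
\label{eq:sequence}
u_0\cdots u_{i+h-1}\,(u_{i+h}\cdots u_{j+h-1})^\omega .
\end{equation}
\end{define}

The form \eqref{eq:sequence} and the parameters $T_0,T$ are those of \cite{SB19}. Theorem 3 there is the case of the next result with equality in C1.

\begin{theorem}
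\label{thm:sufficient}
Let Assumption~\ref{as:monotone} hold and let a certificate be given. Under \eqref{eq:sequence}, every run of \eqref{eq:system} that starts in $L(z_0)$ satisfies $\phi$. Moreover, $\Omega:=\bigcup_{k=i}^{j-1}L(Z_k)$ is an RCI subset of $\mathcal{L}$.
\end{theorem}
\begin{IEEEproof}
By Assumption~\ref{as:monotone} and C1, for $k<j+h$ and all $w\in\mathcal{W}$,
\begin{equation}
\label{eq:step}
x\in L(z_k)\ \Rightarrow\ f(x,u_k,w)\in L(z_{k+1}).
\end{equation}
So the input $u_{k+h}$ moves any window in $L(Z_k)$ into $L(Z_{k+1})$, for $k<j$. By C3, $L(Z_j)\subseteq L(Z_i)$. Hence $\Omega$ is invariant, and the repeated block of \eqref{eq:sequence} carries $L(Z_i)$ back into itself without leaving $\Omega$. Also, $\Omega\subseteq\mathcal{L}$ by C2 and Lemma~\ref{lem:lower}.

Let $\bx$ be a run from $L(z_0)$. By \eqref{eq:step}, $x_t\preceq z_t$ for $t\le i+h$. By C2 and Lemma~\ref{lem:lower}, $\bx$ satisfies $\varphi_b$ at time $0$ and $\varphi_g$ at times $\Delta,\dots,i$. Its window $\bx[i:i+h]$ is in $L(Z_i)$, so all later windows are in $\Omega\subseteq\mathcal{L}$.
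\end{IEEEproof}

\subsection{Almost Necessity of $\phi$-sequences}

A perturbed disturbance set $\mathcal{W}_p$ has \emph{margin} $\epsilon>0$ if it contains an element $w_p^*$ such that
\begin{equation}
\label{eq:margin}
f^*(x,u)+\epsilon1_n\preceq f(x,u,w_p^*),\quad\forall x\in\mathcal{X},\ \forall u\in\mathcal{U}.
\end{equation}
The strong monotonicity hypothesis of \cite{SB19} asks for such a set for every $\epsilon$. We need it only for the given $\epsilon$. The main result follows.

\begin{theorem}[cf.\ {\cite[Theorem 4]{SB19}}]
\label{thm:necessary}
Let Assumption~\ref{as:monotone} hold, let $\phi$ be as in \eqref{eq:spec}, and let $\mathcal{W}_p$ have margin $\epsilon$. Suppose that a policy $\mu$ enforces $\phi$ from $x_0$ against all disturbance sequences in $\mathcal{W}_p$. Then the original system has a certificate with $z_0=x_0$ and
\begin{equation}
\label{eq:bound}
T\le\lfloor a/\epsilon\rfloor^{n(h+1)}\le\frac{A}{\epsilon^{n(h+1)}},\qquad A:=a^{n(h+1)}.
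\end{equation}
Its $\phi$-sequence enforces $\phi$ from every state in $L(x_0)$ against all disturbance sequences in $\mathcal{W}$.
\end{theorem}
\begin{IEEEproof}
Let $\by$ be the run of $\mu$ from $x_0$ under the constant disturbance $w_p^*$, and let $u_0u_1\cdots$ be its inputs. Round it down:
\[
z_0:=x_0,\qquad z_t:=\epsilon\lfloor y_t/\epsilon\rfloor\quad(t\ge1).
\]
Since $0\preceq\bz\preceq\by$ and $\by\models\phi$, the signal $\bz$ lies in $\mathcal{X}$ and satisfies $\phi$ by Lemma~\ref{lem:lower}. By monotonicity and \eqref{eq:margin}, for all $t\ge0$,
\begin{equation}
\label{eq:round}
0\preceq f^*(z_t,u_t)\preceq f^*(y_t,u_t)\preceq y_{t+1}-\epsilon1_n\preceq z_{t+1}.
\end{equation}

For $t\ge\Delta$, we have $y_t\succeq\epsilon1_n$ by \eqref{eq:round}, and $y_t\preceq a1_n$ because $\by[t:t+h]\in\mathcal{L}$. So each coordinate of $z_t$ is one of $\epsilon,2\epsilon,\dots,N\epsilon$, where $N:=\lfloor a/\epsilon\rfloor$. A window $Z_t$ has $n(h+1)$ coordinates, hence $Z_i=Z_j$ for some $\Delta\le i<j\le\Delta+N^{n(h+1)}$.

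Cut $\bz$ at time $j+h$. Condition C1 is \eqref{eq:round}, C2 follows from $\bz\models\phi$, and C3 holds with equality. This is a certificate with $T=j-\Delta\le N^{n(h+1)}$, and Theorem~\ref{thm:sufficient} applies to it.
\end{IEEEproof}

The constant $A$ depends only on $\mathcal{L}$. The explicit constant in \cite{SB19} is the same expression with $a$ rounded up to a multiple of $\epsilon$. The contrapositive of Theorem~\ref{thm:necessary} quantifies what a failed search shows.

\begin{corollary}
\label{cor:fragile}
Let $T^{\max}\ge1$, and suppose that no certificate has $z_0=x_0$ and $T\le T^{\max}$. Then no policy enforces $\phi$ from $x_0$ against a disturbance set with margin $\epsilon\ge a\,(T^{\max})^{-1/(n(h+1))}$.
\end{corollary}

\begin{remark}
If $\Delta=0$ is allowed in \eqref{eq:spec}, start counting windows at time $1$, since $z_0$ is not rounded. The bound on $T$ grows by one, which is absorbed by doubling $A$.
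\end{remark}

Theorem~\ref{thm:necessary} gives the conclusion of \cite[Theorem 4]{SB19}: a correct policy of the form \eqref{eq:sequence} with the bound \eqref{eq:bound}. One might read that theorem as also promising a certificate with equality in C1. The proof in \cite{SB19} does not construct one, and the next example shows that this reading is false.

\begin{example}
\label{ex:exact}
Let $\mathcal{X}=[0,4]$, $f(x,u,w)=x/2+w$, $\mathcal{W}=[0,1]$, and
\[
\phi=(x\le0)\wedge\G_{[1,\infty)}(x\le4).
\]
The set $\mathcal{W}_p=[0,2]$ has margin $1$, and every perturbed run from $0$ satisfies $\phi$. Condition C2 forces $z_0=0$. Equality in C1 would then give $z_t=2-2^{1-t}$, which is strictly increasing, so C3 would fail for all $T_0<T$. With the inequality, the points $0,2,2$ form a certificate of length $1$.
\end{example}

\begin{remark}
For the repeated block alone, equality can always be restored. Start from the window $Z_i$ and apply $u_{i+h},\dots,u_{j+h-1}$ to $f^*$. By \eqref{eq:step}, the resulting windows lie below $Z_i,\dots,Z_j$. They are therefore in $\mathcal{L}$, and the last is below the first. Thus the block is an s-sequence in the exact sense of \cite[Theorem 2]{SB19}.
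\end{remark}

\section{Length of $\phi$-sequences}
\label{sec:length}

The bound \eqref{eq:bound} counts all windows on the grid. Two observations reduce the count. The formula sees only the truth values of its predicates, and C1 allows a jump to any larger point.

\begin{theorem}
\label{thm:length}
Under the hypotheses of Theorem~\ref{thm:necessary}, let $p$ be the number of predicates in $\varphi_g$. Then there is a certificate with $z_0=x_0$ and
\[
T\le1+2^{ph}\lfloor a/\epsilon\rfloor^{n-1}.
\]
\end{theorem}
\begin{IEEEproof}
Take the infinite signal $\bz$, the inputs $u_t$ and the number $N$ from the proof of Theorem~\ref{thm:necessary}. Let $P(x)\in\{0,1\}^p$ list the truth values at $x$ of the predicates of $\varphi_g$. Label each time $t\ge\Delta$ by the first $n-1$ coordinates of $z_t$ and by the vectors $P(z_{t+k})$, $0\le k<h$. There are at most $M:=2^{ph}N^{n-1}$ labels. For each label that occurs, choose one time that maximizes the last coordinate of $z_t$ among the times with that label. The maximum exists because this coordinate takes finitely many values. Let $r(t)$ be the time chosen for the label of $t$. Then
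\begin{equation}
\label{eq:rep}
z_t\preceq z_{r(t)},\qquad P(z_{t+k})=P(z_{r(t)+k})\quad(0\le k<h).
\end{equation}
Define $\sigma(t):=t$ for $t\le\Delta$, and $\sigma(t+1):=r(\sigma(t)+1)$ for $t\ge\Delta$. We verify C1--C3 for $z'_t:=z_{\sigma(t)}$ and $u'_t:=u_{\sigma(t)}$.

(C1) By \eqref{eq:round} and \eqref{eq:rep}, $f^*(z'_t,u'_t)\preceq z_{\sigma(t)+1}\preceq z'_{t+1}$.

(C2) The signals $\bz'$ and $\bz$ agree up to time $\Delta$, so $\bz'\models\varphi_b$. For $t\ge\Delta$ and $0\le k\le h$, applying \eqref{eq:rep} $k$ times gives
\[
P(z_{\sigma(t)+k})=P(z_{\sigma(t+k)})=P(z'_{t+k}).
\]
Since $\bz$ satisfies $\varphi_g$ at time $\sigma(t)\ge\Delta$, Lemma~\ref{lem:lower} shows that $\bz'$ satisfies it at time $t$.

(C3) For $t>\Delta$, $\sigma(t)$ is one of at most $M$ chosen times. So $\sigma(i)=\sigma(j)$ for some $\Delta<i<j\le\Delta+M+1$. The recursion gives $\sigma(i+k)=\sigma(j+k)$ for all $k\ge0$, hence the windows of $\bz'$ at $i$ and $j$ are equal.
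\end{IEEEproof}

The exponent $n-1$ cannot be lowered in a bound that holds for all systems satisfying Assumption~\ref{as:monotone}. In the following example, the state space and the specification are fixed, and the system depends on $\epsilon$.

\begin{example}
Let $K\ge1$ be an integer and $\epsilon=1/(2K+1)$. The points of $\{0,\dots,K\}^n$ have $nK+1$ possible coordinate sums. So some $m$ of them have the same sum, where
\[
m\ge\frac{(K+1)^n}{nK+1}\ge\frac{1}{n(2\epsilon)^{n-1}}.
\]
Multiply these points by $2\epsilon$ and call them $q_u$, $u\in\mathcal{U}:=\mathbb{Z}/m\mathbb{Z}$. Then $q_u+\epsilon1_n\preceq1_n$, and $q_v\preceq q_u+\epsilon1_n$ holds only for $v=u$. On $\mathcal{X}=[0,3]^n$, consider the monotone system
\[
f(x,u,w)=w1_n+\begin{cases}q_{u+1},&x\preceq q_u+\epsilon1_n,\\ 2\cdot1_n,&\text{otherwise},\end{cases}
\]
with $\mathcal{W}=\{0\}$, $\mathcal{W}_p=[0,\epsilon]$ and $\phi=\G_{[1,\infty)}(x\preceq1_n)$.

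From $q_0$, the inputs $u_t=t\bmod m$ keep $x_t\preceq q_{u_t}+\epsilon1_n$, so they enforce $\phi$ against $\mathcal{W}_p$. Conversely, a run of the original system that satisfies $\phi$ never uses the second case of $f$. Hence $q_{u_t+1}=x_{t+1}\preceq q_{u_{t+1}}+\epsilon1_n$, which forces $u_{t+1}=u_t+1$. Every correct $\phi$-sequence therefore has $T\ge T-T_0\ge m$.
\end{example}

\section{Conclusion and Future Work}

For positive monotone systems with a bounded state space and a maximal disturbance, almost necessity of $\phi$-sequences follows from rounding down one perturbed run. The same signal yields the optimal uniform exponent $n-1$. We have not determined whether the factor $2^{ph}$ in Theorem~\ref{thm:length} can be substantially reduced, or whether particular classes such as traffic networks admit a smaller exponent.

\end{document}
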